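# ON MAXIMAL QUADRATIC MINORANTS AND CENTRAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the set of concave paraboloids on $\mathbb R^n$, and let $f$ be a $C^1$ function which is bounded below. We ask when the maximal elements of the support set of $f$ have finite $n$-dimensional measure on compact subsets of $H$. We prove that this holds for all such $f$ in $W^{3,p}_{\rm loc}\cap W^{2,q}_{\rm loc}$ if and only if $p\ge n^2/(2n-1)$ or $1/p+(n-1)/q\le1$. The same condition decides whether the centres of the maximal balls form a set of finite $n$-dimensional measure in every bounded open subset of $\mathbb R^{n+1}$ with boundary of class $C^1\cap W^{3,p}\cap W^{2,q}$. Both finiteness statements also hold in the class $C^{1,1}$, provided that the least eigenvalue of the Hessian, respectively the largest principal curvature, has locally bounded variation. In Euclidean space, this extends the finiteness theorem of Li and Nirenberg, which requires a $C^{2,1}$ boundary.

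*Key words and phrases.* Abstract convexity, support set, maximal element, central set, medial axis, Sobolev spaces.

## 1. Introduction

In abstract convexity a function is studied through its support set, which consists of its minorants in a prescribed family $H$ (see [18]). This set is highly redundant, and Burachik and Rubinov [3] propose describing it through its maximal elements. One of their main examples is the family of concave parabolas. For that family they also find a multivalued subdifferential which is Lipschitz continuous in the interior of its domain [3, Example 3.6].

These two themes are related. For concave paraboloids on $\mathbb R^n$, the support set has dimension $n+2$. The abstract subdifferential of a smooth function is a half-line at each point, and maximal elements correspond to the endpoints of these half-lines. If the endpoint moves in a Lipschitz way, then the maximal elements have locally finite $n$-dimensional measure, so two dimensions are saved. How much regularity does this saving require?

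There is a geometric counterpart. The *central set* of an open set $\Omega\subset\mathbb R^{n+1}$ consists of the centres of its maximal balls. It contains the *medial axis*, the set of points with more than one nearest boundary point. The medial axis is always countably rectifiable (see [19, 17]), and Mérigot [16] bounds the measure of the part whose nearest points are well separated. A planar central set has zero area [6], but it can have dimension two [2].

Itoh and Tanaka [10] proved in the smooth case that the distance to the cut locus is Lipschitz. Li and Nirenberg [13] proved this for $C^{2,1}$ boundaries, where the cut locus is the central set, and deduced that its measure is finite. They also showed that the Lipschitz property fails in $C^{2,\alpha}$ for $\alpha<1$. To our knowledge, $C^{2,1}$ is the weakest regularity assumption under which finiteness has been established in general dimension.

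Our first aim is to prove finiteness without a Lipschitz parametrization. We do so for functions bounded below, and for boundaries of bounded open sets, which are locally of class $C^1\cap W^{3,p}\cap W^{2,q}$ with

$$p\ge p_n:=\frac{n^2}{2n-1}\qquad\text{or}\qquad \frac1p+\frac{n-1}{q}\le1. \tag{1.1}$$

For instance, a $W^{3,4/3}$ surface in $\mathbb R^3$ is admissible, although its curvature may be unbounded. In the class $C^{1,1}$ we need only one extreme eigenvalue to have bounded variation. The main idea is that the segment between two contact points must, apart from negligible exceptions, cross a level set of a curvature function. The parameters of the minorant can then be recovered from the crossing point.

Our second aim is to show that (1.1) is necessary in both problems (Theorem 4.3). Unlike [10, 13], we work only in Euclidean space. We make no claim about the closure of the central set, which can have positive volume for general $C^{1,1}$ boundaries [14].

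Section 2 collects definitions and tools. Section 3 treats a local problem which contains both paraboloids and balls. Section 4 gives the main theorems and the counterexample.

## 2. Basic notation and definitions

We write $B_r$ for the open ball of radius $r$ about the origin of $\mathbb R^n$, $|V|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $M$ for the Hardy–Littlewood maximal operator. For $\mathcal B\subset\mathbb R^n\times\mathbb R$ put $\mathcal B_t:=\{\xi:(\xi,t)\in\mathcal B\}$.

Let $L$ consist of the functions $l_{a,b}(y):=-\frac a2|y|^2+\langle b,y\rangle$ with $a>0$ and $b\in\mathbb R^n$. We identify $H:=\{l_{a,b}-c\}$ with $(0,\infty)\times\mathbb R^n\times\mathbb R$. The *support set* of $f:\mathbb R^n\to\mathbb R$ is

$$\operatorname{supp}(f,H):=\{h\in H:h\le f\},$$

and $\operatorname{Max}(f)$ denotes the set of its maximal elements for the pointwise order. The *abstract subdifferential* $\partial_Lf(x)$ is the set of $l\in L$ such that $x$ minimizes $f-l$.

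The central set of a bounded open set $\Omega\subset\mathbb R^{n+1}$ is denoted by $\operatorname{Cen}(\Omega)$. We say that $\partial\Omega$ belongs to a given class if, near each boundary point and in suitable orthonormal coordinates, $\Omega$ is the subgraph of a function in that class. Principal curvatures are taken to be positive for balls.

**Remark 2.1.** If $f\in C^1$, then $\partial_Lf(x)=\{l_{a,\nabla f(x)+ax}:a>0,\ a\ge\Theta(x)\}$, where

$$\Theta(x):=\sup_{v\ne0}\frac{2\,(f(x)+\langle\nabla f(x),v\rangle-f(x+v))}{|v|^2}.$$

When $D^3f$ is bounded, these quotients are Lipschitz in $x$, uniformly in $v$. This is the mechanism behind [3, Example 3.6]. It is not available under (1.1): a function equal to $-|x|^\beta$ near $0$, with $1+1/n<\beta<2$, is of class $W^{3,p_n}$ there and has $\partial_Lf(0)=\emptyset$.

**Lemma 2.1.** (a) *Let $f$ be continuous and bounded below, let $h\in\operatorname{supp}(f,H)$, and put $w:=f-h$. If $w$ has two zeros, then $h$ is maximal. If $h$ is maximal, then $w$ has a zero $x$, and either it has a second zero or $\liminf_{y\to x}w(y)/|y-x|^2=0$.*

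(b) *The same statements hold for a ball of centre $P$ and radius $\rho$ contained in a bounded open set $\Omega$, with $w(y):=|y-P|^2-\rho^2$ regarded as a function on $\partial\Omega$.*

*Proof.* Two distinct ordered paraboloids, or two distinct nested spheres, touch at most once. This gives the first assertion.

In the maximal case $w$ attains its minimum, which must be zero. Let $x$ be a zero and suppose that $w\ge\delta|\cdot-x|^2$ for some small $\delta>0$. In (a), $h+\delta|\cdot-x|^2$ is then a larger minorant. In (b), $\{y:|y-P|^2-\rho^2<\delta|y-x|^2\}$ is a larger ball which misses $\partial\Omega$, and so lies in $\Omega$. Hence $\inf_{y\neq x}w(y)/|y-x|^2=0$. A minimizing sequence is bounded, and it accumulates either at $x$ or at another zero. □

We will use the following standard facts.

**(F1)** Let $\sigma\in BV(U)$, with $U\subset\mathbb R^n$ open, and let $\sigma^\pm$ be its upper and lower approximate limits. The *complete graph* $\Gamma:=\{(x,t):\sigma^-(x)\le t\le\sigma^+(x)\}$ satisfies

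$$\mathcal H^n(\Gamma\cap(V\times\mathbb R))\le|V|+|D\sigma|(V)$$

for Borel sets $V\subset U$ [5, 4.5.9]. For almost every $t$, the set $\{\sigma>t\}$ has finite perimeter in $U$. Its perimeter measure is carried by points where it has density $1/2$, and hence by $\Gamma_t$ [1, Chapter 3].

**(F2)** (Eilenberg's inequality.) If $\beta$ is a $\Lambda$-Lipschitz map from a subset $A$ of a Euclidean space into a Euclidean space, and $\omega\ge0$ is Borel, then

$$\int^*\int_{\beta^{-1}(\xi)}\omega\,d\mathcal H^k\,d\mathcal H^m(\xi)\le C_{k,m}\Lambda^m\int_A\omega\,d\mathcal H^{k+m}.$$

See [5, 2.10.25] for $\omega=1$. The general case follows by writing $\omega$ as a series of positive multiples of indicators.

**(F3)** A map defined on a subset of $\mathbb R^n$ has *property* (N) if it sends Lebesgue null sets to $\mathcal H^n$-null sets. If $\Psi$ has this property and is approximately differentiable almost everywhere on a measurable set $E$, then $\mathcal H^n(\Psi(E))\le\int_EJ\Psi$, where $J\Psi$ is the $n$-dimensional Jacobian [5, 3.1.8 and 3.2.3]. Continuous $W^{1,q}_{\rm loc}$ maps with $q>n$ have property (N) [15].

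**(F4)** If $v\in W^{1,1}(\mathbb R^n)$, then $\mathcal H^{n-1}$-almost every point is a Lebesgue point of $v$. If $v\in W^{1,p}$ with $1<p<n$, the remaining points form a set of zero $p$-capacity (see [1, 4]). At Lebesgue points we have [9]

$$|v(x)-v(z)|\le C|x-z|\,\big(M|\nabla v|(x)+M|\nabla v|(z)\big).$$

## 3. Contact points

Fix $\kappa\in\{0,1\}$, numbers $R,T>0$, and a compactly supported $f\in C^1(\mathbb R^n)$. The constants $C$ in this section may depend on these data and on the exponents. Define

$$u_t(y):=\tfrac12|y|^2+\tfrac\kappa2f(y)^2+tf(y),\qquad s_t:=t+\kappa f,\qquad w_{\xi,t}:=u_t-\langle\xi,\cdot\rangle .$$

For $\kappa=0$ and $t>0$ we have $w_{\xi,t}=t(f-l_{1/t,\xi/t})$. For $\kappa=1$, the number $2w_{\xi,t}(y)+|\xi|^2+t^2$ is the squared distance from $(\xi,-t)$ to $(y,f(y))$.

We call $x\in B_R$ a *contact point* of $(\xi,t)\in\mathbb R^n\times[-T,T]$ if $s_t(x)>0$ and $x$ minimizes $w_{\xi,t}$ on $B_{2R}$. In this case

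$$(\xi,t)=\Pi(x,t):=(x+s_t(x)\nabla f(x),\,t), \tag{3.1}$$

and direct expansion gives

$$\begin{aligned}w_{\xi,t}(y)-w_{\xi,t}(x)={}&\tfrac12|y-x|^2+\tfrac\kappa2(f(y)-f(x))^2\\&+s_t(x)\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).\end{aligned}\tag{3.2}$$

A contact point $x$ is *degenerate* if the quotient of (3.2) by $|y-x|^2$ has lower limit zero as $y\to x$. A *chord* of $(\xi,t)$ is a segment which joins two distinct contact points and on which $s_t>0$. Let $\mathcal C_1$ be the set of pairs with a degenerate contact point, and let $\mathcal C_2$ be the set of pairs with a chord. The set $\mathcal C_2$ is $\sigma$-compact. We will show that both sets have finite measure.

When $f$ has weak second derivatives, put $G:=I+\kappa\nabla f\otimes\nabla f$ and $S:=T+\max|f|+1$, and define

$$\tau:=\max_{|e|=1}\frac{-\langle D^2f\,e,e\rangle}{\langle Ge,e\rangle},\qquad \sigma:=\frac1{\max\{\tau,1/S\}}-\kappa f. \tag{3.3}$$

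Throughout this section we assume one of the following.

$(A_1)$ $\ 1<p\le p_n$, $\ q=(n-1)p/(p-1)$, and $f\in W^{3,p}\cap W^{2,q}$.

$(A_2)$ $\ f\in C^{1,1}$ and $\tau\in BV(B_{2R})$.

Under $(A_1)$ we have $n\ge2$, $p<n<q$ and $q\ge2p$. Since $|\nabla\tau|\le C(|D^3f|+|D^2f|^2)$, it follows that $\tau\in W^{1,p}$ and $\sigma\in W^{1,p}_{\rm loc}$. In both cases $\sigma\in BV(B_{2R})$. Let $\Gamma$ be its complete graph. By (F1) and (F2), for Borel sets $V\subset B_{2R}$,

$$\int^*\mathcal H^{n-1}(\Gamma_t\cap V)\,dt\le C\big(|V|+|D\sigma|(V)\big). \tag{3.4}$$

We have $D^2u_t=G+s_tD^2f$. Hence, if $|t|\le T$ and $s_t>0$,

$$\min_{|e|=1}\frac{\langle D^2u_t\,e,e\rangle}{\langle Ge,e\rangle}=1-s_t\tau,\qquad \operatorname{sign}(1-s_t\tau)=\operatorname{sign}(\sigma-t). \tag{3.5}$$

Finally, let

$$K(x):=1+\sup_{y\ne x}\frac{|\nabla f(y)-\nabla f(x)|}{|y-x|},\qquad \Phi(x):=(x,\nabla f(x)).$$

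Under $(A_2)$ the function $K$ is bounded. Under $(A_1)$, Morrey's inequality gives $K\le1+C(M|D^2f|^m)^{1/m}$ for $n<m<q$, so $K\in L^q_{\rm loc}$. In both cases

$$|\nabla u_t(y)-\nabla u_t(x)|\le CK(x)|y-x|\qquad(|t|\le T). \tag{3.6}$$

### 3.1. Degenerate contact points

A Lebesgue null set of contact points might produce a large set of pairs. We therefore need a version of (3.5) with a much smaller exceptional set.

**Lemma 3.1.** *There is a set $Z$ with $\mathcal H^{n-1}(\Phi(Z))=0$ such that the following hold whenever $x\in B_R\setminus Z$, $|t|\le T$ and $s_t(x)>0$.*

(i) *If $x$ is a local minimizer of some $w_{\xi,t}$, then $t\le\sigma^+(x)$.*

(ii) *If $t<\sigma^-(x)$, then for some $\delta>0$ and all $y$ near $x$,*
$$u_t(y)\ge u_t(x)+\langle\nabla u_t(x),y-x\rangle+\delta|y-x|^2.$$

*Under $(A_2)$ we can take $Z=\emptyset$. Under $(A_1)$, every $x\notin Z$ is a Lebesgue point of $D^2f$, $\tau$ and $\sigma$, with values related by* (3.3), *and $\mathbb R^n\setminus Z$ is a countable union of measurable sets on which $\nabla f$ is Lipschitz.*

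*Proof.* Assume $(A_2)$. For (i) we use the argument of Jensen's lemma [11]. Fix $\varepsilon>0$. If $r$ is small and $|\zeta|<\varepsilon r/2$, the function

$$y\mapsto w_{\xi,t}(y)+\tfrac\varepsilon2|y-x|^2-\langle\zeta,y-x\rangle$$

attains its minimum over $x+\overline B_r$ at an interior point. The Lipschitz map $y\mapsto\nabla w_{\xi,t}(y)+\varepsilon(y-x)$ sends the set of these minimizers onto $B_{\varepsilon r/2}$. So they occupy a fraction of $x+B_r$ which is bounded below as $r\to0$. At almost all of them $D^2u_t\ge-\varepsilon I$, whence $s_t\tau\le1+\varepsilon$ and $\sigma\ge t-\varepsilon S$. Letting $\varepsilon\to0$ proves (i).

In (ii) there is $\varepsilon>0$ such that $\sigma\ge t+\varepsilon$ on a set of density one at $x$. On this set, near $x$, we have $D^2u_t\ge\varepsilon'I$ with $\varepsilon':=\varepsilon/(S+\varepsilon)$. The functions

$$v\mapsto r^{-2}\big(u_t(x+rv)-u_t(x)-r\langle\nabla u_t(x),v\rangle\big)$$

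are bounded in $C^{1,1}(\overline B_1)$. Each of their $C^1$ limits as $r\to0$ vanishes to first order at $0$ and has distributional Hessian at least $\varepsilon'I$. It is therefore at least $\varepsilon'/2$ on the unit sphere, and (ii) follows.

Now assume $(A_1)$, and let $Z_1$ be the set of non-Lebesgue points of $D^2f$. We estimate $\Phi(Z_1)$ by a weighted form of the boxing argument [8]. By (F4) there are $v_j\in W^{1,p}$, supported in a fixed ball, with $v_j\ge1$ near $Z_1$ and $\|\nabla v_j\|_p\to0$. By the coarea formula and Hölder's inequality, some superlevel set $E_j$ of $v_j$, at a level in $(0,1)$, has finite perimeter and reduced boundary satisfying

$$\int_{\partial^*E_j}K^{n-1}d\mathcal H^{n-1}\le\int K^{n-1}|\nabla v_j|\,dx\to0 .$$

Each point of $Z_1$ is the centre of a ball $B$ with $|E_j\cap B|=|B|/2$, and these balls have bounded radii. If $r$ is the radius of $B$, the relative isoperimetric inequality gives

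$$(\operatorname{diam}\Phi(5B))^{n-1}\le Cr^{n-1}\inf_BK^{n-1}\le C\int_{B\cap\partial^*E_j}K^{n-1}d\mathcal H^{n-1}.$$

By the $5r$-covering lemma, $\Phi(Z_1)$ has zero $(n-1)$-dimensional Hausdorff content. Thus $\mathcal H^{n-1}(\Phi(Z_1))=0$.

Outside $Z_1$ we have $M|D^2f|<\infty$, and (F4) shows that $\nabla f$ is Lipschitz on each set $\{M|D^2f|\le j\}$. By Hölder's inequality $|D^2f|^n\in W^{1,1}$, so the set $Z_2$ of its non-Lebesgue points is $\mathcal H^{n-1}$-null. Consequently $Z:=Z_1\cup Z_2$ satisfies $\mathcal H^{n-1}(\Phi(Z))=0$. The assertions about $\tau$ and $\sigma$ follow from (3.3) and the continuity of $\nabla f$.

Let $x\notin Z$, and let $\varphi(v)$ be the remainder in the second order Taylor formula for $f(x+v)$, formed with the Lebesgue value of $D^2f$. The averages of $|D^2\varphi|$ over $B_r$ tend to zero, while those of $|D^2\varphi|^n$ are bounded. So the averages of $|D^2\varphi|^m$ tend to zero for $n/2<m<n$.

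The Sobolev–Poincaré inequality now gives affine functions $\ell_r$ with $\sup_{B_r}|\varphi-\ell_r|=o(r^2)$. We have $\ell_r(0)=o(r^2)$, $|\nabla\ell_r-\nabla\ell_{r/2}|=o(r)$ and $\nabla\ell_r\to\nabla\varphi(0)=0$. Summing over dyadic scales gives $\nabla\ell_r=o(r)$, and hence $\varphi(v)=o(|v|^2)$. Thus $u_t$ has a second order expansion at $x$, and (i) and (ii) follow from (3.5). □

**Proposition 3.1.** *Under $(A_1)$ or $(A_2)$, we have $\mathcal H^n(\mathcal C_1)<\infty$.*

*Proof.* Since $\Pi(x,t)$ is a locally Lipschitz function of $(\Phi(x),t)$, the set $\Pi(Z\times[-T,T])$ is $\mathcal H^n$-null. By Lemma 3.1, the rest of $\mathcal C_1$ lies in $\Pi(\Gamma\cap((B_R\setminus Z)\times[-T,T]))$. Under $(A_2)$ the map $\Pi$ is Lipschitz, and (F1) finishes the proof.

Under $(A_1)$, consider $x\mapsto\Pi(x,\sigma(x))$ on $B_R\setminus Z$. By (F1), the graph of $\sigma$ over a null set is $\mathcal H^n$-null. The last assertion of Lemma 3.1 then shows that our map has property (N). Its derivative is the sum of a matrix of norm at most $CK$ and a matrix of rank at most one and norm at most $C|\nabla\sigma|$. Its Jacobian is therefore at most $C(K^n+K^{n-1}|\nabla\sigma|)$. This is integrable on $B_R$, and (F3) applies. □

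### 3.2. Chords

We first reduce the estimate for $\mathcal C_2$ to its slices. The covering by Lipschitz graphs used here is classical (see [19]).

**Lemma 3.2.** *Every Borel set $\mathcal B\subset\mathcal C_2$ satisfies $\mathcal H^n(\mathcal B)\le C\int^*\mathcal H^{n-1}(\mathcal B_t)\,dt$.*

*Proof.* Take closed balls $D_1,D_2\subset B_R$ with rational centres and radii. Suppose that their centres are at distance $d>0$ and that their radii are at most $d/4$. Let $e$ be the unit vector from the second centre towards the first. The function

$$F(\xi,t):=\min_{D_2}w_{\xi,t}-\min_{D_1}w_{\xi,t}$$

is $Cd$-Lipschitz and increases at rate at least $d/2$ in the direction $(e,0)$. Its zero set is therefore a graph over $e^\perp\times\mathbb R$, with a Lipschitz constant independent of the balls.

These countably many graphs cover $\mathcal C_2$. Split $\mathcal B$ into disjoint Borel pieces, each contained in one graph. The measure of a piece is at most $C$ times that of its projection onto $e^\perp\times\mathbb R$. This projection preserves $t$, so Fubini's theorem and summation give the result. □

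The next lemma is the main step. Part (i) is akin to the estimates for gradients of convex envelopes in [12]. The proof of (ii) follows the idea of exceptional families of curves in [7].

**Lemma 3.3.** *For almost every $t\in[-T,T]$ the following holds. Let $\Xi\subset(\mathcal C_2)_t$ and $\Lambda<\infty$. For each $\xi\in\Xi$, let $I_\xi$ be a chord of $(\xi,t)$ with $K\le\Lambda$ at both endpoints. Then*

(i) *$|\xi-\xi'|\le C\Lambda|z-z'|$ whenever $z\in I_\xi$ and $z'\in I_{\xi'}$;*

(ii) *for $\mathcal H^{n-1}$-almost every $\xi\in\Xi$, the chord $I_\xi$ misses $Z$ and meets $\Gamma_t$.*

*Proof.* (i) Let $\Lambda':=C\Lambda$, with $C$ as in (3.6), and put $v:=\xi'-\xi$. Let $\ell,\ell'$ be the affine functions with slopes $\xi,\xi'$ which support $u_t$ on $B_{2R}$. By (3.6), $|v|\le2R\Lambda'$. If $x$ is an endpoint of $I_\xi$, then $x^*:=x+v/(2\Lambda')$ lies in $B_{2R}$, and

$$\ell'(x^*)\le u_t(x^*)\le\ell(x^*)+\frac{|v|^2}{8\Lambda'}.$$

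Hence $\ell'-\ell\le-|v|^2/(4\Lambda')$ at both endpoints of $I_\xi$, and so also at $z$. Symmetrically, $(\ell'-\ell)(z')\ge|v|^2/(4\Lambda')$. Subtracting gives $\langle v,z'-z\rangle\ge|v|^2/(2\Lambda')$, which proves (i).

(ii) By (i), the map $\beta$ which sends $I_\xi$ to $\xi$ is well defined and $C\Lambda$-Lipschitz on the union of the chords. Since $\mathcal H^{n-1}(Z)=0$, almost all chords miss $Z$. Let $\Xi_0$ consist of those $\xi$ whose chord misses $Z\cup\Gamma_t$. We must show that $\mathcal H^{n-1}(\Xi_0)=0$.

Fix $\xi\in\Xi_0$. At an endpoint $x$ of $I_\xi$, Lemma 3.1(i) gives $\sigma^+(x)\ge t$, and therefore $\sigma^-(x)>t$. The restriction of $w_{\xi,t}$ to $I_\xi$ attains its maximum at an interior point $z$. There Lemma 3.1(ii) gives $\sigma^-(z)\le t$, and therefore $\sigma^+(z)<t$. Thus $E:=\{\sigma>t\}$ has density one at $x$ and density zero at $z$.

Take $t$ such that $E$ has finite perimeter in $B_{2R}$, and let $\varepsilon>0$. By (F1), there is a compact set $P\subset\Gamma_t$ such that the restriction $\mu$ of $|D\mathbf 1_E|$ to $B_{2R}\setminus P$ has mass less than $\varepsilon$. Let $\gamma_j$ be standard mollifiers. Each chord $I_\xi$ with $\xi\in\Xi_0$ is at positive distance from $P$. On this chord we thus have $|\nabla(\gamma_j*\mathbf 1_E)|\le\gamma_j*\mu$ for large $j$. It follows that

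$$\liminf_j\int_{I_\xi}\gamma_j*\mu\;d\mathcal H^1\ge1 .$$

Fatou's lemma and (F2) give $\mathcal H^{n-1}(\Xi_0)\le C\Lambda^{n-1}\varepsilon$. Let $\varepsilon\to0$. □

When $K$ is unbounded, this lemma is not enough. Its constant depends on the endpoints of a chord, whereas the crossing occurs elsewhere. We complement it with a parametrization by the endpoints. Let $\mathcal E$ be the $\sigma$-compact set of all endpoints of chords.

**Lemma 3.4.** *Assume $(A_1)$. Each $x\in\mathcal E$ is an endpoint of a chord of exactly one pair $\Psi(x)=(\xi,t)$. The map $\Psi$ has property* (N) *and is approximately differentiable almost everywhere. For almost every $x\in\mathcal E$ and every chord $[x,y]$, writing $s:=s_t(x)$, we have*

$$J\Psi(x)\le CK(x)^{n-1}\Big(K(x)+\frac{s\,(1-s\tau(x))}{|y-x|}\Big). \tag{3.7}$$

*Proof.* By (3.2),

$$\frac1s=\max_{y\in B_{2R}\setminus\{x\}}\frac{2\,(f(x)+\langle\nabla f(x),y-x\rangle-f(y))}{|y-x|^2+\kappa(f(y)-f(x))^2},$$

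and the maximum is attained at the other endpoint. So $x$ determines $s$, $t$ and $\xi$.

We can cover $\mathcal E$ by countably many measurable pieces, on each of which the maximum may be taken over a fixed closed ball at positive distance from the piece. Since $1/s\ge1/S$, the map $\Psi$ is a Lipschitz function of $\Phi(x)$ on each piece. Property (N) follows from (F3), and approximate differentiability follows from the last assertion of Lemma 3.1.

At almost every $x\in\mathcal E$, the identity $\xi=\nabla u_t(x)$ gives $d\xi=A\,dx+\nabla f(x)\,dt$, where $A:=D^2u_t(x)\ge0$. Fix a chord $[x,y]$. The function $x'\mapsto w_{\Psi(x')}(y)-w_{\Psi(x')}(x')$ is nonnegative on $\mathcal E$ and vanishes at $x$. If $x$ is a density point of $\mathcal E$, its approximate derivative vanishes there. This means that $(f(y)-f(x))\,dt=\langle y-x,d\xi\rangle$, or

$$\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big)\,dt=\langle y-x,A\,dx\rangle .$$

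By (3.2), the coefficient of $dt$ has modulus at least $|y-x|^2/(2s)$. Hence $dt=\langle\zeta,A\,dx\rangle$ with $|\zeta|\le2s/|y-x|$.

So $D\Psi$ is the composition of $A$, the map $v\mapsto(v,\langle\zeta,v\rangle)$, and the bounded shear $(v,\nu)\mapsto(v+\nu\nabla f(x),\nu)$. Therefore $J\Psi\le C(1+|\zeta|)\det A$. All eigenvalues of $A$ are at most $CK(x)$, and by (3.5) the least one is at most $C(1-s\tau(x))$. This proves (3.7). □

**Proposition 3.2.** *Under $(A_1)$ or $(A_2)$, we have $\mathcal H^n(\mathcal C_2)<\infty$.*

*Proof.* Under $(A_2)$, Lemma 3.3 gives $\mathcal H^{n-1}((\mathcal C_2)_t)\le C\mathcal H^{n-1}(\Gamma_t\cap B_R)$ for almost every $t$. We conclude by Lemma 3.2 and (3.4).

Assume $(A_1)$ and put $g:=M|\nabla\tau|\in L^p$. Let $N\subset\mathcal E$ be a null set outside which $x\notin Z$, $K(x)<\infty$, and (3.7) holds.

Suppose that $x\in\mathcal E\setminus N$ and that a chord $[x,y]$ of $(\xi,t)$, of length $r$, contains a point $z\in\Gamma_t\setminus Z$. Then $\sigma(z)=t$. With $s:=s_t(x)$, (3.5) gives

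$$\tau(z)=\frac1{s_t(z)}\ge\frac1{s+Cr}\ge\frac1s-\frac{Cr}{s^2}.$$

Using (F4), we obtain

$$s(1-s\tau(x))\le s^2(\tau(z)-\tau(x))+Cr\le Cr\,(1+g(x)+g(z)).$$

Thus, for a fixed constant $C_0$,

$$J\Psi(x)\le C_0K(x)^{n-1}\big(K(x)+g(x)+g(z)\big). \tag{3.8}$$

Let $\mathcal E_0$ be the set of points of $\mathcal E\setminus N$ at which

$$J\Psi\le C_0K^{n-1}(K+g+K^{q/p}).$$

The right-hand side is integrable on $B_R$, because $n-1+q/p=q$. By (F3), $\Psi(\mathcal E_0\cup N)$ lies in a Borel set of finite measure. Let $\mathcal B$ be the part of $\mathcal C_2$ outside that set.

For each pair in $\mathcal B$, choose a chord $[x,y]$ with $K(x)\ge K(y)$. Assign the pair to the class $k\ge0$ for which $2^k\le K(x)<2^{k+1}$. Since $x\notin\mathcal E_0\cup N$, (3.8) shows that every point of $\Gamma_t\setminus Z$ on this chord belongs to

$$V_k:=\{z\in B_R:g(z)>2^{kq/p}\}.$$

Applying Lemma 3.3 to each class, we get for almost every $t$

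$$\mathcal H^{n-1}(\mathcal B_t)\le C\sum_k2^{k(n-1)}\mathcal H^{n-1}(\Gamma_t\cap V_k).$$

Finally, Lemma 3.2, (3.4) and the identity $(n-1)p/q=p-1$ yield

$$\mathcal H^n(\mathcal B)\le C\sum_k2^{k(n-1)}\int_{V_k}(1+|\nabla\sigma|)\le C\int_{B_R}g^{p-1}(1+|\nabla\sigma|)<\infty .\qquad\square$$

## 4. Maximal elements

Let $1\le p,q\le\infty$ satisfy (1.1). Then every compactly supported function in $C^1\cap W^{3,p}\cap W^{2,q}$ satisfies one of the assumptions of Section 3, possibly with other exponents:

- If $n\ge2$ and $p\ge p_n$, then $(A_1)$ holds with exponent $p_n$, because $W^{3,p_n}\subset W^{2,n^2/(n-1)}$.
- If $1<p<p_n$, then $(A_1)$ holds after decreasing $q$.
- In the remaining cases $n=1$ or $(p,q)=(1,\infty)$. Then $f\in C^{1,1}\cap W^{3,1}$, so $\tau\in W^{1,1}$ and $(A_2)$ holds.

**Theorem 4.1.** *Let $f\in C^1(\mathbb R^n)$ be bounded below. Assume either that $f\in W^{3,p}_{\rm loc}\cap W^{2,q}_{\rm loc}$ with* (1.1), *or that $f\in C^{1,1}_{\rm loc}$ and the least eigenvalue of $D^2f$ belongs to $BV_{\rm loc}$. Then $\mathcal H^n(\operatorname{Max}(f)\cap\mathcal K)<\infty$ for every compact set $\mathcal K\subset H$.*

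*Proof.* Since $f$ is bounded below, the zeros of all the functions $f-h$ with $h\in\mathcal K$ lie in one ball $B_R$. Multiply $f$ by a smooth cutoff equal to one on $B_{2R}$, and apply Section 3 with $\kappa=0$ and $T:=\max_{\mathcal K}1/a$.

If $l_{a,b}-c\in\operatorname{Max}(f)\cap\mathcal K$, then $(b/a,1/a)\in\mathcal C_1\cup\mathcal C_2$ by Lemma 2.1. Moreover $c=\max_{\overline B_R}(l_{a,b}-f)$, so $(a,b,c)$ is a Lipschitz function of this pair on the set in question. Propositions 3.1 and 3.2 give the result. □

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^{n+1}$ be bounded and open. Assume either that $\partial\Omega$ is of class $C^1\cap W^{3,p}\cap W^{2,q}$ with* (1.1), *or that $\partial\Omega$ is of class $C^{1,1}$ and its largest principal curvature has bounded variation. Then $\mathcal H^n(\operatorname{Cen}(\Omega))<\infty$.*

*Proof.* Near a boundary point, write $\Omega$ as the subgraph of a function $f$ over a neighbourhood of $\overline B_{2R}$. Extend $f$ from $B_{2R}$ with compact support and take $\kappa=1$. The largest principal curvature equals $\tau/\sqrt{1+|\nabla f|^2}$, so $(A_1)$ or $(A_2)$ holds.

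By compactness, it suffices to consider the maximal balls which touch $\partial\Omega$ at a point $X=(x,f(x))$ with $x\in B_{R/2}$. The centre of such a ball is

$$(\xi,-t)=X+s\,(\nabla f(x),-1),\qquad 0<s=s_t(x)\le\operatorname{diam}\Omega .$$

For a suitable fixed $T$, the point $x$ is a contact point of $(\xi,t)$. If $X$ is the only point of tangency, then $(\xi,t)\in\mathcal C_1$ by Lemma 2.1.

Suppose that there is another point of tangency $(y,f(y))$ with $y\in B_R$, and let $\rho$ be the radius. Both $s_t(x)$ and $s_t(y)$ are positive, so $|z-\xi|<\rho$ for all $z\in[x,y]$. Since $|z-\xi|^2+s_t(z)^2\ge\rho^2$, the function $s_t$ does not vanish on this segment. Hence $(\xi,t)\in\mathcal C_2$. These two cases contribute finite measure by Propositions 3.1 and 3.2.

In the remaining case, the ball touches the compact set $F$ obtained from $\partial\Omega$ by removing the graph over $B_R$. Then

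$$\frac1s=\max_{Y\in F}\frac{2\langle Y-X,(\nabla f(x),-1)\rangle}{|Y-X|^2}.$$

The denominators are bounded away from zero, so the centre is a Lipschitz function of $\Phi(x)$. Finally, $\mathcal H^n(\Phi(B_{R/2}))<\infty$ by (F3). □

### 4.1. Sharpness of the exponents

The next example combines large curvature in $n-1$ directions with a much finer oscillation in the remaining one.

**Example 4.1.** Suppose that (1.1) fails. Then $n\ge2$, $p<p_n$, and we can choose $\alpha$ with

$$\frac n{n-1}\Big(1-\frac1p\Big)<\alpha<\min\Big\{\frac{n-1}n,\frac nq\Big\}. \tag{4.1}$$

*Construction.* Write $x=(x_1,x')$, and fix smooth functions $\chi,\psi,\phi$ as follows.

The function $\chi$ takes values in $[0,1]$, equals one on $B_{1/2}$, and is supported in $B_1$.

The function $\psi$ is radial and convex. It vanishes on $B_{1/4}$, equals $|x|^2/2$ outside $B_1$, and has positive definite Hessian for $|x|\ge1/2$. To obtain it, choose a suitable nondecreasing radial derivative with integral $1/2$ over $[0,1]$.

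The function $\phi$ is convex, equals $|x'|^2/2$ on $B_1$, and equals $3|x|-5$ outside $B_6$. To obtain it, take a regularized maximum of $3|x|-5$ and a smooth convex $2$-Lipschitz extension of $|x'|^2/2$ from $\{|x'|\le1\}$.

For $j\ge j_0$, with $j_0$ large, put

$$r:=2^{-j},\qquad\rho:=2^{-j^2},\qquad\theta:=\rho^{-\alpha},\qquad\eta:=\lambda\theta^{1-n}\rho^{-n},$$

where $\lambda=\lambda_j>0$ is so small that $\lambda,\eta\le\rho^2$. Define

$$F_j(x):=r^2\psi(x/r)-\tfrac12|x|^2+\chi(x/r)\big(\theta\rho^2\phi(x/\rho)+\tfrac\eta2|x|^2\big),$$

$$O_j(x):=2\eta\lambda^2\big(1-\cos(x_1/\lambda)\big)\chi(x/\rho).$$

Both functions vanish outside $B_r$. The function $\frac12|x|^2+F_j$ is convex. Indeed, this needs checking only for $r/2\le|x|\le r$. There the first term of $F_j$ is uniformly convex, while the last has Hessian $O(\theta\rho/r+\eta)=o(1)$.

With $z_j:=(4r,0)$, the balls $z_j+\overline B_r$ are disjoint. Put

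$$\tilde f:=\sum_{j\ge j_0}(F_j+O_j)(\cdot-z_j).$$

*Regularity.* With $d:=\rho+|x|$, we have on $B_r$

$$\begin{gathered}|D^iF_j|\le C(d^{2-i}+\theta\rho\,d^{1-i})\quad(0\le i\le2),\qquad|D^3F_j|\le C(r^{-1}+\theta\rho\,d^{-2}),\\|D^iO_j|\le C\eta\lambda^{2-i}\quad(0\le i\le3).\end{gathered}\tag{4.2}$$

Choose $m$ with $\max\{n,q\}<m<n/\alpha$. Since $2p_n>n$, integration gives

$$\|D^3F_j\|_{p_n}^{p_n}\le C\big(r^{n-p_n}+\rho^{\,n-p_n(1+\alpha)}\big),\qquad\|D^3O_j\|_p\le C\rho^{(n-1)\alpha-n+n/p},$$

$$\|D^2(F_j+O_j)\|_m^m\le C\big(r^n+\rho^{\,n-\alpha m}\big).$$

All the exponents on the right are positive by (4.1). Hence $\tilde f\in C^1\cap W^{3,p}\cap W^{2,q}$. This function has compact support and is smooth away from the origin.

Let $f:=\tilde f$ if $\kappa=0$, and $f:=\sqrt{1+2\tilde f}-1$ if $\kappa=1$. Then $f$ has the same regularity, and in both cases $u_1=\frac12|x|^2+\tilde f$. By (4.2), $|\nabla f|^2+|f||D^2f|$ is uniformly small when $j_0$ is large. So $u_0$ is convex, and $D^2u_0\le2I$ away from the origin.

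*Counting double contacts.* Fix $j$, a number $\delta\in[0,\eta/4]$, and $b'\in\mathbb R^{n-1}$ with $|b'|\le\theta\rho/8$. For $b=(b_1,b')$, put

$$W:=u_1+\delta u_0-\langle b,\cdot\rangle,\qquad V:=W-\sum_iO_i(\cdot-z_i).$$

Then $V$ is convex and $V\le W$. In coordinates centred at $z_j$, we have on $B_\rho$

$$V(x)=\text{const}+(4r-b_1)x_1-\langle b',x'\rangle+\tfrac\theta2|x'|^2+\tfrac\eta2|x|^2+\delta u_0(z_j+x).$$

For $|\nu|\le\rho/8$, let $\bar x(\nu)$ be the minimizer of $V$ on the disc $\{x_1=\nu,\ |x'|\le\rho/4\}$. It is independent of $b_1$. It is interior to the disc, because the outward derivative on the boundary is at least $\theta\rho/8-C\eta>0$. So exactly one value $b_1(\nu)$ makes $\bar x(\nu)$ a critical point, and hence a global minimizer, of $V$. By strict convexity on $B_\rho$, the function $\nu\mapsto b_1(\nu)$ is continuous and injective.

Take $b_1=b_1(\nu)$. At distance at least $3\lambda$ from $\bar x(\nu)$, the function $V$ exceeds its minimum by at least $9\eta\lambda^2/2$. On the other hand, $O_j\le4\eta\lambda^2$. Therefore every global minimizer of $W$ lies within $3\lambda$ of $\bar x(\nu)$, and in particular in $B_{\rho/2}$. No minimizer has $x_1\in\pi\lambda(2\mathbb Z+1)$, since at such a point

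$$\partial_{11}W\le\eta+2\delta-2\eta<0 .$$

Suppose that $W$ had a unique minimizer for every $\nu$ in an interval $[2i\pi\lambda,2(i+1)\pi\lambda]\subset[-\rho/8,\rho/8]$. This minimizer would depend continuously on $\nu$. As $3<\pi$, its first coordinate would pass through $(2i+1)\pi\lambda$, which is impossible. Hence $W$ has several minimizers for at least $c_0\rho/\lambda$ values of $b_1$, where $c_0>0$ is independent of $j$.

Apply (F2) to the projection $(\delta,b)\mapsto(\delta,b')$. The pairs $(\delta,b)$ just found form a set of $\mathcal H^n$-measure at least

$$c_1\,\eta\,(\theta\rho)^{n-1}\rho/\lambda=c_1,$$

with $c_1>0$ independent of $j$. For these pairs all minimizers lie in $z_j+B_\rho$. This condition defines disjoint open sets of parameters for different $j$. The union over $j$ is thus a bounded set of infinite measure.

*Conclusion.* We have $W=(1+\delta)w_{\xi,t}$ with $t=1/(1+\delta)$ and $\xi=tb$. This change of parameters is bi-Lipschitz on the set in question.

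For $\kappa=0$, Lemma 2.1 shows that $\operatorname{Max}(f)$ has infinite measure in a compact subset of $H$.

For $\kappa=1$, take a bounded open set $\Omega$ which agrees with the subgraph of $f$ in $(-5,5)^{n+1}$ and whose boundary is smooth away from the origin. The points $(\xi,-t)$ found above are close to $(0,-1)$ and have several nearest points on $\partial\Omega$. Thus even the medial axis of $\Omega$ has infinite measure.

Combining this example with Theorems 4.1 and 4.2, we obtain the characterization.

**Theorem 4.3.** *For $n\ge1$ and $1\le p,q\le\infty$, conditions* (a), (b) *and* (c) *are equivalent.*

(a) *$p\ge n^2/(2n-1)$ or $1/p+(n-1)/q\le1$.*

(b) *For every $f\in C^1(\mathbb R^n)\cap W^{3,p}_{\rm loc}\cap W^{2,q}_{\rm loc}$ which is bounded below, $\operatorname{Max}(f)$ has finite $\mathcal H^n$-measure on compact subsets of $H$.*

(c) *Every bounded open set $\Omega\subset\mathbb R^{n+1}$ with boundary of class $C^1\cap W^{3,p}\cap W^{2,q}$ satisfies $\mathcal H^n(\operatorname{Cen}(\Omega))<\infty$.*

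*The equivalence remains true if the central set in* (c) *is replaced by the medial axis.*
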